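# Iterated Double Covers of Soft Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe partition sum of a factor graph can be expressed through an average over all graph covers of large degree, but the covers that are easiest to analyze are the double covers. In this paper, we ask what one obtains by taking double covers again and again. We consider an explicit tower in which each graph is followed by a common cover of all its double covers. We assume that the factor graph is soft, *i.e.*, the alphabets are finite and every edge is incident on a strictly positive local function. We show that the partition sum per sheet converges along this tower, and that the limit is the supremum, over all finite covers, of the Bethe partition sum per sheet. The convergence is uniform over all further finite covers of the graphs in the tower. No assumption is made on the strength or the sign of the interactions. For soft binary log-supermodular factor graphs, the limit is the Bethe partition sum itself.

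## I. Introduction

Let $\mathsf N$ be a normal factor graph (NFG) [1] with finite alphabets and non-negative local functions. Let $Z(\mathsf N)$ be its partition sum and $Z_{\mathrm B}(\mathsf N)$ its Bethe partition sum [2]. Vontobel [3] proved that

$$Z_{\mathrm B}(\mathsf N)=\limsup_{M\to\infty}Z_{\mathrm B,M}(\mathsf N),\qquad Z_{\mathrm B,M}(\mathsf N)\triangleq\big\langle Z(\tilde{\mathsf N})\big\rangle^{1/M},\tag{1}$$

where the brackets denote the average over all $M$-covers $\tilde{\mathsf N}$ of $\mathsf N$. In [4] he gave a technique for analyzing double covers, and proposed the ratio $Z/Z_{\mathrm B,2}$ as a first step towards the ratio $Z/Z_{\mathrm B}$.

A double cover is again an NFG, and so this step can be repeated. *Where does one arrive by using double covers only?* Formula (1) does not say. It concerns an average over $(M!)^{|\mathcal E|}$ covers, where $\mathcal E$ is the edge set, whereas there are only $2^{|\mathcal E|(M-1)}$ ways to reach degree $M=2^j$ by doubling. (This gap is noted in [5], where repeated doubling is used heuristically.)

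We answer the question for the tower $\mathsf N=\mathsf N_0,\mathsf N_1,\mathsf N_2,\ldots$ in which $\mathsf N_{k+1}$ is obtained from $\mathsf N_k$ by one double cover for each edge of $\mathsf N_k$. The construction does not depend on the local functions. Let $M_k$ be the degree of $\mathsf N_k$ over $\mathsf N$. If every edge of $\mathsf N$ is incident on a strictly positive local function, then we show that

$$\lim_{k\to\infty}Z(\mathsf N_k)^{1/M_k}=Z^*_{\mathrm B}(\mathsf N)\triangleq\sup_{M\ge1}\ \max_{M\text{-covers }\tilde{\mathsf N}}Z_{\mathrm B}(\tilde{\mathsf N})^{1/M}.\tag{2}$$

The left-hand side involves no average and only double covers. The right-hand side involves all finite covers. Moreover, (2) remains true if each $\mathsf N_k$ is replaced by an arbitrary finite cover of it, and $M_k$ by the degree of that cover over $\mathsf N$.

Up to taking disjoint copies, the underlying graphs are the iterated mod-2 homology covers studied by Arzhantseva, Guentner, and Špakula [6]. Their girth tends to infinity. On deterministic graph sequences of large girth, the limiting free energy is known under conditions on the model. Examples are weak interactions [7], ferromagnetic Ising interactions [8], uniqueness-type conditions [9], two-spin models on regular bipartite graphs [10], and a spectral condition [11]. Csikvári [12] used towers of double covers to bound the number of matchings. For general models, Shriver [13] obtained a supremum of conditional Bethe entropies as the growth rate of an *expected* count over random block models. To the best of our knowledge, (2) is the first formula for the limiting free energy of all strictly positive models along one explicit sequence of graphs of large girth and minimum degree at least three.

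### A. Overview

Section II defines the tower and states the main theorem. Section III develops the two tools for analyzing the tower, and Section IV proves the theorem. Section V treats log-supermodular NFGs and compares the tower with repeated averaging. Section VI lists open problems.

## II. Normal Factor Graphs and Their Iterated Double Covers

Throughout, $\mathsf N$ has finite alphabets and non-negative local functions, none of them identically zero. Its graph $G=(\mathcal V,\mathcal E)$ is finite and has at least one edge. Parallel edges are allowed. There are no half edges and no self-loops; these can be summed out and subdivided, respectively. Covers have a constant finite degree and need not be connected. Logarithms are natural.

We call $\mathsf N$ *soft* if every edge has at least one endpoint whose local function is strictly positive. In particular, an ordinary factor graph with positive factors becomes a soft NFG when its variable nodes are replaced by equality function nodes.

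Let $\mathsf D(G)$ be the cover of $G$ with node set $\mathcal V\times\{0,1\}^{\mathcal E}$ in which an edge $e=uv$ lifts to the edges joining $(u,\mathbf s)$ and $(v,\mathbf s\oplus\mathbf 1_e)$. It has the following standard properties (cf. [6]).

- **(D1)** Appending the bits $s_e$ one at a time exhibits $\mathsf D(G)$ as the result of $|\mathcal E|$ successive double covers. Moreover, $\mathsf D(G)$ covers every double cover of $G$. If $\mathcal C\subseteq\mathcal E$ is the set of crossed edges, a covering map is $(v,\mathbf s)\mapsto(v,\bigoplus_{e\in\mathcal C}s_e)$.
- **(D2)** In $\mathsf D(G)$, and hence in every cover of $\mathsf D(G)$, the edges above $e$ are exactly the edges between the nodes with $s_e=0$ and the nodes with $s_e=1$.
- **(D3)** The girth of $\mathsf D(G)$ is at least twice that of $G$. Indeed, a cycle projects to a closed non-backtracking walk that uses every edge an even number of times, and the edges it uses contain a cycle.

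Define $G_0\triangleq G$ and $G_{k+1}\triangleq\mathsf D(G_k)$. Let $\mathsf N_k$ be the corresponding cover of $\mathsf N$, of degree $M_k$. By (D3), $G_k$ has girth at least $2^{k+1}$.

**Theorem 1.** *Let $\mathsf N$ be a soft NFG and let $\varepsilon>0$. Then there is a $k$ such that every finite cover $\tilde{\mathsf N}$ of $\mathsf N_k$ satisfies*

$$\Big|\frac1M\log Z(\tilde{\mathsf N})-\log Z^*_{\mathrm B}(\mathsf N)\Big|\le\varepsilon,$$

*where $M$ is the degree of $\tilde{\mathsf N}$ over $\mathsf N$. In particular, (2) holds.*

The next two examples show that $Z^*_{\mathrm B}$ cannot be replaced by $Z_{\mathrm B}$, and that softness cannot be dropped.

**Example 2.** Place binary variables on the nodes of the complete graph $K_4$. Give an edge weight $1$ if its ends differ and weight $\theta>0$ otherwise. The bipartite double cover has a configuration of weight $1$, and so $Z^*_{\mathrm B}\ge1$. As $\theta\to0$, the optimal beliefs on $K_4$ give vanishing probability to equal ends. Because of the triangles, this forces uniform node beliefs in the limit. Hence $Z_{\mathrm B}\to2^{4-6}=1/4$.

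**Example 3.** Let $\mathsf N$ be a cycle with two nodes and ternary variables. One local function is the identity matrix and the other is the cyclic shift. Then $Z_{\mathrm B}(\mathsf N)=1$. However, each component of $G_k$ winds around $G$ a number of times that is a power of two, and so $Z(\mathsf N_k)=0$ for all $k$.

## III. Analyzing Iterated Double Covers

In this section and the next, $\mathsf N$ is soft. We introduce a Bethe functional with side information and relate it to the tower in two ways.

- By (D1), any side information can be built into the tower (Section III-B).
- By (D2) and (D3), entropy on the tower is at most a Bethe entropy with side information, up to a small error (Section III-C).

### A. The Bethe Functional with Side Information

For each edge $e$, let $\mathbf T_e\triangleq\mathbf I+\rho\mathbf J$, where $\mathbf J$ is the all-one matrix. Insert $\mathbf T_e^{-1}\mathbf T_e$ into $e$ and absorb $\mathbf T_e^{-1}$ into a strictly positive endpoint. For small $\rho>0$, the modified local functions remain strictly positive. Let $\mathcal X_v$ be the support of the resulting local function $f_v$. Then

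$$Z(\mathsf N)=\sum_{\mathbf x\in\prod_v\mathcal X_v}\ \prod_v f_v(x_v)\prod_{e=uv}\psi_e(x_u,x_v),\tag{3}$$

where $\psi_e(x_u,x_v)$ is the entry of $\mathbf T_e$ selected by the $e$-components of $x_u$ and $x_v$. All factors in (3) are positive.

The same identity holds on every cover. By (1), the NFG and the pairwise model (3) therefore have the same Bethe partition sum, and so do their corresponding covers. From now on we work with (3).

Let $d_v$ be the degree of $v$, let $d\triangleq\max_v d_v$, and let $q\triangleq\max_v|\mathcal X_v|$. Let $\ell$ bound the difference between the largest and smallest value of each $\log f_v$ and each $\log\psi_e$. These constants are the same for all covers.

A *local family* $x$ consists of a finitely supported law for $x_v$ at each node $v$, together with a coupling $x_e=(x_u,x_v)$ of the two node laws for each edge $e=uv$. No global joint law is required. Put

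$$H_{\mathrm B}(x)\triangleq\sum_eH(x_e)-\sum_v(d_v-1)H(x_v)=\sum_vH(x_v)-\sum_{e=uv}I(x_u;x_v).$$

If $x_v\in\mathcal X_v$ for all $v$, put $U(x)\triangleq\sum_v\mathbb E\log f_v(x_v)+\sum_e\mathbb E\log\psi_e(x_e)$. By definition, $\log Z_{\mathrm B}(\mathsf N)=\max_x\{U(x)+H_{\mathrm B}(x)\}$.

Now let $(x,y)$ be a local family of pairs, where the side information $y_v$ takes values in an arbitrary finite set. Define

$$H_{\mathrm B}(x|y)\triangleq H_{\mathrm B}(x,y)-H_{\mathrm B}(y)=\sum_vH(x_v|y_v)-\sum_eJ_e,$$

where

$$J_e\triangleq H(x_u|y_u)+H(x_v|y_v)-H(x_e|y_e)=I(x_u,y_u;x_v,y_v)-I(y_u;y_v).\tag{4}$$

Note that $J_e\ge I(x_u;x_v|y_e)\ge0$. The quantity $H_{\mathrm B}(x|y)$ is the relative version of Bowen's $F$-functional [13], [14]. For $0\le c\le1/2$, define

$$\Phi_c(x|y)\triangleq U(x)+H_{\mathrm B}(x|y)-c\sum_vH(x_v|y_v).$$

Let $\Phi_c^*(\mathsf N)$ be its supremum over all $(x,y)$, which is finite. Let $\Phi_c(\mathsf N)$ be its maximum with $y$ constant. Then

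$$\Phi_0(\mathsf N)=\log Z_{\mathrm B}(\mathsf N),\qquad\Phi_c^*(\mathsf N)\ge\Phi_0^*(\mathsf N)-c|\mathcal V|\log q.\tag{5}$$

The term with $c$ rewards informative side information. At a near-maximizer, therefore, any additional information must lower the unpenalized functional in proportion to its amount. We will use this twice.

**Lemma 4.** *For every $M$-cover $\tilde{\mathsf N}$, it holds that $\Phi_c(\tilde{\mathsf N})\le\Phi_c^*(\tilde{\mathsf N})\le M\Phi_c^*(\mathsf N)$.*

*Proof:* The first inequality is clear. Given a local family on the cover, define one on $G$ by choosing a uniformly random lift of each node or edge. Append the name of the lifted node to $y_v$. Every term of $\Phi_c$ then becomes the average of its $M$ lifts. ∎

For laws $b$ on $\mathcal X_u$ and $b'$ on $\mathcal X_v$, let $\phi_e(b,b')$ be the maximum of $\mathbb E\log\psi_e-I(x_u;x_v)$ over all couplings. Then

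$$\Phi_c(\mathsf N)=\max_{(b_v)}\Big\{\sum_v\big(\mathbb E_{b_v}\log f_v+(1-c)H(b_v)\big)+\sum_{e=uv}\phi_e(b_u,b_v)\Big\}.\tag{6}$$

The function $\phi_e$ is $\ell$-Lipschitz in each argument with respect to total variation distance. Indeed, one marginal can be turned into another by a channel that changes the symbol with probability equal to their distance. Such a channel does not increase mutual information.

### B. Building Side Information into the Tower

The following lemma reaches an arbitrary coupling by exchanges between two copies. It is similar in spirit to the generation of symmetric fractional polymorphisms of all arities from a binary one [15].

**Lemma 5.** *Let a local family on $G$ have node laws $\pi_v$ and edge laws $\pi_e$. Then there are numbers $t_k\to1$ and random labelings of the nodes of $G_k$ with the following property. Every node above $v$ has label law $\pi_v$, and every edge above $e=uv$ has label law $(1-t_k)\,\pi_u\otimes\pi_v+t_k\pi_e$.*

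*Proof:* Discard labels of probability zero. Choose $K\ge1$ with $\pi_e\le K\,\pi_u\otimes\pi_v$ for all $e$. For $k=0$, use independent labels and $t_0\triangleq0$.

Suppose the labeling of $G_k$ is given and $t_k<1$. Put $\theta\triangleq(1-t_k)^2/(2K^2)$, and label two disjoint copies of $G_k$ independently. Consider an edge of $G_k$ above $e=uv$, with label law $p$. If its two copies carry the labels $(i,j)$ and $(i',j')$, cross them with probability

$$\theta\cdot\frac{\pi_e(i,j')\,\pi_e(i',j)}{p(i,j)\,p(i',j')}.$$

This number is at most $\theta K^2/(1-t_k)^2=1/2$.

The probability of seeing these four labels and crossing is $\theta\,\pi_e(i,j')\pi_e(i',j)$. Consider the edge leaving the first copy of the endpoint above $u$. Crossing changes its labels from $(i,j)$ to $(i,j')$, and so its law becomes

$$p-\theta\,\pi_u\otimes\pi_v+\theta\,\pi_e.$$

By symmetry, the same holds for the second copy.

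We have obtained a random labeled double cover of $G_k$. Interchange its two sheets globally with probability $1/2$, and pull the labels back to $G_{k+1}$ by (D1). Because of the interchange, a fixed node of $G_{k+1}$ is mapped to a uniformly random sheet, independently of the labels and crossings. This proves the claim with $t_{k+1}\triangleq t_k+\theta<1$. The recursion implies $t_k\to1$. ∎

**Lemma 6.** *For $0<c\le1/2$, it holds that $\Phi_c(\mathsf N_k)/M_k\to\Phi_c^*(\mathsf N)$. Moreover, $\Phi_0^*(\mathsf N)=\log Z^*_{\mathrm B}(\mathsf N)$.*

*Proof:* Let $\delta>0$ and choose $(x,y)$ with $\Phi_c(x|y)\ge\Phi_c^*(\mathsf N)-c\delta^2$. We first show that

$$I(x_v;y_u|y_v)\le\delta^2\quad\text{for every edge and either order }(u,v)\text{ of its ends}.\tag{7}$$

The argument is a form of monotonicity under splitting [13, Lemma 3.2].

Extend $y_v$ to $y_v'$ by appending one variable for each incident edge $e=uv$. Given $(x_v,y_v)$, these variables are independent, and the one for $e$ has the conditional law of $y_u$ under the coupling on $e$. To define the new coupling on $e$, draw $(x_e,y_e)$ as before and let the two variables appended for $e$ be $y_u$ and $y_v$ themselves. Draw all other appended variables conditionally independently.

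Let $h_v\triangleq\sum_{e=uv}H(y_u|x_v,y_v)$. The entropy at $v$ increases by $h_v$, and the edge entropies increase in total by $\sum_v(d_v-1)h_v$. Hence $H_{\mathrm B}(x,y')=H_{\mathrm B}(x,y)$. Furthermore,

$$I(y_u';y_v')\ge H(y_e),\qquad H(y_v')\le\sum_{e\ni v}H(y_e)-(d_v-1)H(y_v),$$

and these inequalities give $H_{\mathrm B}(y')\le H_{\mathrm B}(y)$. Consequently,

$$\Phi_c^*(\mathsf N)\ge\Phi_c(x|y')\ge\Phi_c(x|y)+c\sum_vI(x_v;y_v'|y_v),$$

which implies (7).

Let $b_v^{y_v}$ be the conditional law of $x_v$ given $y_v$. By (7) and Pinsker's inequality, its expected total variation distance from the conditional law of $x_v$ given $y_e$ is at most $\delta$. Using $J_e\ge I(x_u;x_v|y_e)$ and the Lipschitz property of $\phi_e$, we get

$$\Phi_c(x|y)\le\sum_v\big(\mathbb E\log f_v(x_v)+(1-c)H(x_v|y_v)\big)+\sum_{e=uv}\mathbb E\,\phi_e\big(b_u^{y_u},b_v^{y_v}\big)+2\ell\delta|\mathcal E|.\tag{8}$$

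Apply Lemma 5 to $y$, and give a node above $v$ with label $i$ the belief $b_v^i$. The expected value of the expression in (6) for $\mathsf N_k$, divided by $M_k$, tends to the total of the two sums in (8). Since $\delta$ is arbitrary, $\liminf_k\Phi_c(\mathsf N_k)/M_k\ge\Phi_c^*(\mathsf N)$. Lemma 4 gives the opposite bound.

Finally, $\Phi_0(\mathsf N_k)\ge\Phi_c(\mathsf N_k)$, and so Lemma 4 yields $\Phi_c^*(\mathsf N)\le\log Z^*_{\mathrm B}(\mathsf N)\le\Phi_0^*(\mathsf N)$. Let $c\to0$ and use (5). ∎

### C. An Entropy Inequality

The next lemma applies to arbitrary random variables. Its proof reveals them in a random order, as is done for percolative entropy [16]. The order comes from a height function, and the comparison with the Bethe entropy is modeled on the shift argument for threshold saturation [17], [18].

**Lemma 7.** *Let $k\ge3$ and let $G'=(\mathcal V',\mathcal E')$ be a cover of $G_k$, possibly $G_k$ itself. Let $X=(X_v)_{v\in\mathcal V'}$ be jointly distributed and finitely valued, with $H(X_v)\le h$ for all $v$. Then there are sets $P_v\subseteq\mathcal V'$ such that $Y_v\triangleq X_{P_v}$ satisfies*

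$$H(X)\le H_{\mathrm B}(X|Y)+10\cdot2^{-k/2}\,h\,|\mathcal E'|.$$

*Proof:* Put $R\triangleq2^{k-2}$ and $\lambda\triangleq R^{-1/2}$. Every node $w$ of $G'$ has a bit $s_e(w)$ for each edge $e$ of $G_{k-1}$. Define its height by

$$z(w)\triangleq\sum_e\xi_e\,s_e(w),$$

where the $\xi_e$ are standard Gaussian variables, independent of each other and of $X$. Entropies below are computed for fixed heights.

Let $B_r(v)$ be the ball of radius $r$ around $v$. The girth of $G_{k-1}$ is at least $4R>2R+3$. So $B_{R+1}(v)$ induces a tree that projects injectively to $G_{k-1}$. By (D2), the height increments along the edges of this tree are independent standard Gaussians. In particular, its heights are almost surely distinct.

For an edge $e=uv$ of $G'$, put $B_r(e)\triangleq B_r(u)\cup B_r(v)$ and $z(e)\triangleq\max\{z(u),z(v)\}$. Choose $r$ uniformly from $\{1,\ldots,R\}$, independently of everything else.

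Let $W$ be a node or an edge, and let $B$ be one of these balls containing $W$. For $w\in B$, define

$$\iota_B(W;w)\triangleq \exp\big(\lambda(z(w)-z(W))\big)\cdot I\big(X_W;X_w\,\big|\,X_{\{w'\in B:\,z(w')<z(w)\}}\big).$$

This vanishes if $z(w)>z(W)$. By the chain rule,

$$\tau_B(W)\triangleq\sum_{w\in B}\iota_B(W;w)=\int_0^\infty\lambda \exp(-\lambda t)\,H\big(X_W\,\big|\,X_{\{w\in B:\,z(w)<z(W)-t\}}\big)\,dt.\tag{9}$$

Thus $\tau_B(v)$ lies in $[0,h]$ and is non-increasing in $B$.

An edge $e=uv$ splits the tree $B$ into the side of $u$ and the side of $v$. Let $\sigma_B(v,e)$ be the sum of $\iota_B(v;w)$ over the nodes $w$ on the side of $v$, including $v$. We need three estimates.

*Nodes.* A node $w\ne v$ of $B_r(v)$ lies on the side of $v$ for exactly $d_v-1$ of the edges at $v$. Therefore

$$\sum_v\Big(\sum_{e\ni v}\sigma_{B_r(v)}(v,e)-(d_v-1)\,\tau_{B_r(v)}(v)\Big)=\sum_v\iota_{B_r(v)}(v;v)\ge H(X).\tag{10}$$

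The inequality is the chain rule in the order of increasing height, with part of the conditioning dropped.

*Edges.* Fix $e=uv$ and put $\xi\triangleq z(u)-z(v)$. Information about $X_e$ is at least information about either end. The exponential weights for $e$ agree with those for the higher end. They are at least $1-\lambda|\xi|$ times those for the lower end. Hence

$$\tau_{B_r(e)}(e)\ge\sigma_{B_r(e)}(u,e)+\sigma_{B_r(e)}(v,e)-\lambda h|\xi|.\tag{11}$$

*Changing the ball.* Fix $r$ and let $B$ be $B_r(v)$ or $B_r(e)$. Vary $\xi$ while keeping the other increments fixed. This shifts the whole side of $u$ relative to $v$.

By the integral in (9), $\tau_B(v)$ is continuous in $\xi$. Away from finitely many values of $\xi$, the order of the heights is locally constant, and the sum in (9) gives

$$\frac{\partial\tau_B(v)}{\partial\xi}=\lambda\big(\tau_B(v)-\sigma_B(v,e)\big).$$

Gaussian integration by parts yields

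$$\mathbb E\,\sigma_B(v,e)=\mathbb E\big[(1-\xi/\lambda)\,\tau_B(v)\big].$$

Now use $B_r(v)\subseteq B_r(e)\subseteq B_{r+1}(v)$ and average over $r$. The differences telescope, and we obtain

$$\begin{aligned}\mathbb E\big[\sigma_{B_r(v)}(v,e)-\sigma_{B_r(e)}(v,e)\big]&\le\mathbb E\Big[\Big(1+\frac{|\xi|}{\lambda}\Big)\big(\tau_{B_r(v)}(v)-\tau_{B_{r+1}(v)}(v)\big)\Big]\\&\le\Big(1+\frac1\lambda\Big)\frac hR\le2\lambda h.\end{aligned}\tag{12}$$

Combining (10), (11), and (12) gives

$$\mathbb E\Big[\sum_e\tau_{B_r(e)}(e)-\sum_v(d_v-1)\,\tau_{B_r(v)}(v)\Big]\ge H(X)-5\lambda h|\mathcal E'|.$$

By (9), the left-hand side is an average over $(z,r,t)$ of a combination of conditional entropies. Fix $(z,r,t)$ at which this combination is at least its average. Put

$$P_v\triangleq\{w\in B_r(v):z(w)<z(v)-t\}.$$

The node terms are then $H(X_v|Y_v)$. The conditioning set for an edge $e=uv$ contains $P_u\cup P_v$, and so its term is at most $H(X_e|Y_e)$. The combination is therefore at most $H_{\mathrm B}(X|Y)$. Finally, $5\lambda=10\cdot2^{-k/2}$. ∎

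## IV. Proof of Theorem 1

We use the Gibbs variational principle. It states that $\log Z(\tilde{\mathsf N})$ is the maximum of $U(X)+H(X)$ over all random configurations $X$ of the model (3) on $\tilde{\mathsf N}$.

### A. The Upper Bound

Let $\tilde{\mathsf N}$ cover $\mathsf N_k$, $k\ge3$, and have degree $M$ over $\mathsf N$. Apply Lemma 7 to the maximizing $X$, and then apply Lemmas 4 and 6. This gives

$$\frac1M\log Z(\tilde{\mathsf N})\le\log Z^*_{\mathrm B}(\mathsf N)+10\cdot2^{-k/2}\,|\mathcal E|\log q.\tag{13}$$

### B. Two Lemmas on Couplings

**Lemma 8.** *Let $0\le c\le1/2$, and let node laws $b_v$ and edge laws $Q_e$ attain $\Phi_c(\mathsf N_k)$. Then $\chi_e\triangleq Q_e/(b_u\otimes b_v)$ is well defined, and:*

- *$\log\chi_e-\log\psi_e$ is a function of $x_u$ plus a function of $x_v$;*
- *$\log\chi_e\ge-2\ell$;*
- *$Q_e\ge\kappa$ entrywise, for some $\kappa>0$ depending only on $q$, $d$, and $\ell$.*

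*Proof:* Let $a$ be a most likely symbol of $b_v$, and move a small mass from $a$ to another symbol $a'$. In (6), the terms other than $(1-c)H(b_v)$ change at a rate of at most $(d+1)\ell$. Optimality forces $b_v(a')>0$ and $(1-c)\log(b_v(a)/b_v(a'))\le(d+1)\ell$. Thus $b_v\ge\zeta\triangleq\exp(-2(d+1)\ell)/q$.

The law $Q_e$ maximizes $\mathbb E\log\psi_e+H(x_e)$ among the couplings of two strictly positive laws. It is therefore strictly positive, and Lagrange multipliers give the first claim. It follows that

$$Q_e(i,j)\,Q_e(i',j')\ge\exp(-2\ell)\,Q_e(i,j')\,Q_e(i',j).$$

Summing over $i'$ and $j'$ gives the second claim. The third holds with $\kappa\triangleq\exp(-2\ell)\,\zeta^2$. ∎

The next lemma is an entropic form of reverse hypercontractivity [19]. We prove it with Marton's sequential coupling [20]. Here $D$ denotes relative entropy.

**Lemma 9.** *For $1\le i\le A$, let $Q_i$ be a law on a product of two finite sets, with marginals $b_i$ and $b_i'$ and all entries at least $\kappa$. Then any laws $\mu$ and $\mu'$ of the first and second coordinate sequences have a coupling $P$ with*

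$$D\big(P\,\|\otimes_iQ_i\big)\le\frac4\kappa\Big(D(\mu\,\|\otimes_ib_i)+D(\mu'\,\|\otimes_ib_i')\Big).$$

*Proof:* Let $A=1$. Draw a pair from $Q_1$, and change each coordinate with the least probability needed to obtain the required marginal. The resulting law satisfies $\|P-Q_1\|_1\le\|\mu-b_1\|_1+\|\mu'-b_1'\|_1$. The claim follows from Pinsker's inequality and

$$D(P\|Q_1)\le\sum\frac{(P-Q_1)^2}{Q_1}\le\frac{\|P-Q_1\|_1^2}{\kappa}.$$

For general $A$, generate the pairs in order. At each step, couple in this way the two conditional laws, each given the past of its own sequence. The two sequences then have laws $\mu$ and $\mu'$, and the chain rule for relative entropy completes the proof. ∎

### C. The Lower Bound

We start from independent variables and switch on the edges one cut at a time. Lemma 10 shows that some remaining cut has nearly independent endpoints. Lemma 11 switches on such a cut at a small cost.

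Fix $0<c\le1/2$, $0<\gamma\le1$, and $\delta>0$. Write $\mathcal E_k$ for the edge set of $G_k$ and $m\triangleq|\mathcal E_k|=M_k|\mathcal E|$. By Lemma 6, we can choose $k\ge3$ such that

$$\Phi_c(\mathsf N_k)\ge M_k\Phi_c^*(\mathsf N)-\delta m,\qquad10\cdot2^{-k/2}\log q\le\delta,\qquad\gamma m\ge1.\tag{14}$$

Let $b_v$, $Q_e$, and $\chi_e$ be as in Lemma 8, and denote this local family by $Q$. Let $\tilde{\mathsf N}$ be any cover of $\mathsf N_{k+1}$, and let $A$ be its degree over $\mathsf N_k$. In this subsection, $u$, $v$, and $e$ refer to $G_k$.

Call a random configuration $X$ on $\tilde{\mathsf N}$ *admissible* if every node above $v$ has marginal $b_v$. Let $X_v$ be the vector of the $A$ variables above $v$, and let $X_e\triangleq(X_u,X_v)$ for $e=uv$.

For a collection of variables, let $\mathrm{TC}$ denote its total correlation, *i.e.*, the sum of the single-variable entropies minus the joint entropy. It equals the relative entropy with respect to the product of the marginals. For $\mathcal S\subseteq\mathcal E_k$, define

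$$L_e(X)\triangleq\sum_{\tilde u\tilde v\text{ above }e}\mathbb E\log\chi_e(X_{\tilde u},X_{\tilde v}),\qquad\eta_{\mathcal S}(X)\triangleq\mathrm{TC}(X)-\sum_{e\in\mathcal S}L_e(X).$$

By Lemma 8, $\mathbb E[\log\psi_e-\log\chi_e]$ is the same for all couplings of $b_u$ and $b_v$. Also, $\mathbb E_{Q_e}\log\chi_e$ is the mutual information of $Q_e$. Hence every admissible $X$ satisfies

$$U(X)+H(X)=A\big(U(Q)+H_{\mathrm B}(Q)\big)-\eta_{\mathcal E_k}(X)\ge A\,\Phi_c(\mathsf N_k)-\eta_{\mathcal E_k}(X).\tag{15}$$

It remains to find an admissible $X$ for which $\eta_{\mathcal E_k}(X)$ is small.

**Lemma 10.** *For every admissible $X$ and every $\mathcal S\subseteq\mathcal E_k$, it holds that*

$$\sum_{e\notin\mathcal S}\mathrm{TC}(X_e)\le\frac dc\big(\eta_{\mathcal S}(X)+2\delta mA\big).$$

*Proof:* We first claim that every local family $(x,y)$ on $G_k$ with $x_v\sim b_v$ satisfies

$$\sum_{e\in\mathcal S}\big(\mathbb E\log\chi_e(x_e)-J_e\big)\le(1-c)\sum_vI(x_v;y_v)+\delta m.\tag{16}$$

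For $\mathcal S=\mathcal E_k$, the two observations preceding (15) show that (16) is equivalent to $\Phi_c(x|y)\le\Phi_c(\mathsf N_k)+\delta m$. This holds by Lemma 4 and (14).

For general $\mathcal S$, replace the coupling on each $e\notin\mathcal S$ as follows. Draw $x_e\sim Q_e$, and then draw $y_u$ given $x_u$ and $y_v$ given $x_v$ independently. The node laws do not change. By (4), the new coupling has $J_e\le I(x_u;x_v)=\mathbb E\log\chi_e(x_e)$. Its term is thus non-negative and can be dropped. This proves (16).

Next, apply Lemma 7 on $G_k$ to the vectors $X_v$, with $h=A\log q$. Let $Y$ be the resulting side information. Put $\Delta_v\triangleq AH(b_v)-H(X_v|Y_v)\ge0$, and let $\bar J_e\ge0$ be the quantity (4) for $(X,Y)$. By (14), the conclusion of Lemma 7 implies

$$\mathrm{TC}(X)\ge\sum_v\Delta_v+\sum_e\bar J_e-\delta mA.\tag{17}$$

We now extend (16) to these vectors. For $1\le j\le A$, define a local family on $G_k$ as follows. At a node $v$, take a uniformly random enumeration $\omega_v$ of the nodes above $v$, independent of $X$, and set

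$$x_v\triangleq X_{\omega_v(j)},\qquad y_v\triangleq\big(Y_v,\ \omega_v,\ X_{\omega_v(1)},\ldots,X_{\omega_v(j-1)}\big).$$

On an edge $e=uv$, take $\omega_u$ uniformly at random and let $\omega_v$ be its image under the perfect matching above $e$. This is a coupling of the two node laws, and $x_v\sim b_v$.

Sum over $j$. By the chain rule, the terms $H(x_v|y_v)$ add up to $H(X_v|Y_v)$, and the terms $H(x_e|y_e)$ add up to $H(X_e|Y_e)$. Therefore (16) gives

$$\sum_{e\in\mathcal S}\big(L_e(X)-\bar J_e\big)\le(1-c)\sum_v\Delta_v+\delta mA.$$

Together with (17), this yields

$$\eta_{\mathcal S}(X)+2\delta mA\ge c\sum_v\Delta_v+\sum_{e\notin\mathcal S}\bar J_e.$$

Finally, $H(X_e)\ge H(X_e|Y_e)$ implies $\mathrm{TC}(X_e)\le\Delta_u+\Delta_v+\bar J_e$. Sum this over $e\notin\mathcal S$ and use $d/c\ge1$. ∎

**Lemma 11.** *For every admissible $X$, every $\mathcal S\subseteq\mathcal E_k$, and every $e\notin\mathcal S$, there is an admissible $X'$ with*

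$$\eta_{\mathcal S\cup\{e\}}(X')\le\eta_{\mathcal S}(X)+\frac4\kappa\,\mathrm{TC}(X_e).$$

*Proof:* By (D2), the nodes of the cover split into sets $W_0$ and $W_1$ that are joined exactly by the $A$ edges above $e$. Enumerate these edges, and let $X^0$ and $X^1$ list the variables at their endpoints in $W_0$ and $W_1$. These two vectors partition the variables of $X_e$, and so

$$\mathrm{TC}(X^0)+\mathrm{TC}(X^1)\le\mathrm{TC}(X_e).$$

Apply Lemma 9 to the laws of $X^0$ and $X^1$. Here $Q_i$ is $Q_e$ or its transpose, according to the orientation of the $i$-th edge. Let $P$ be the resulting coupling and $I_P$ its mutual information.

Define $X'$ by drawing the two endpoint vectors from $P$. Then complete each side independently, using the conditional law of $X_{W_0}$ given $X^0$ and that of $X_{W_1}$ given $X^1$.

The law on each side is unchanged. Hence $X'$ is admissible, and $L_{e'}(X')=L_{e'}(X)$ for all $e'\ne e$. Moreover,

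$$\mathrm{TC}(X')=\mathrm{TC}(X_{W_0})+\mathrm{TC}(X_{W_1})+I_P\le\mathrm{TC}(X)+I_P,$$

and

$$I_P-L_e(X')=D\big(P\,\|\otimes_iQ_i\big)-\mathrm{TC}(X^0)-\mathrm{TC}(X^1)\le\frac4\kappa\,\mathrm{TC}(X_e).$$

These two inequalities prove the lemma. ∎

*Proof of Theorem 1:* Put $\Gamma\triangleq4d/(\kappa c)$. Note that $\Gamma$ does not depend on $\gamma$, $\delta$, $k$, or the cover.

Start with $\mathcal S=\emptyset$ and independent variables, so that $\eta_{\mathcal S}=0$. While $j>\lceil\gamma m\rceil$ edges remain outside $\mathcal S$, choose one with the smallest $\mathrm{TC}(X_e)$, apply Lemma 11, and add it to $\mathcal S$. By Lemma 10, this step multiplies $\eta_{\mathcal S}+2\delta mA$ by at most $1+\Gamma/j$. When the procedure stops,

$$\eta_{\mathcal S}(X)\le2\delta mA\prod_{j=\lceil\gamma m\rceil+1}^m\Big(1+\frac\Gamma j\Big)\le2\delta\gamma^{-\Gamma}mA.$$

At most $2\gamma m$ edges remain outside $\mathcal S$, and each has $L_e(X)\ge-2\ell A$ by Lemma 8. Hence

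$$\eta_{\mathcal E_k}(X)\le\big(2\delta\gamma^{-\Gamma}+4\ell\gamma\big)\,mA.$$

Insert this into (15) and divide by $M=AM_k$. Using (14), (5), and Lemma 6, we obtain

$$\frac1M\log Z(\tilde{\mathsf N})\ge\log Z^*_{\mathrm B}(\mathsf N)-c|\mathcal V|\log q-|\mathcal E|\big(4\ell\gamma+\delta+2\delta\gamma^{-\Gamma}\big).$$

Choose first $c$ and $\gamma$, and then $\delta$, so that the error terms total at most $\varepsilon$. With $k$ as in (14), this bound and (13) prove the assertion for every cover of $\mathsf N_{k+1}$. ∎

## V. Log-Supermodular NFGs and Repeated Averaging

### A. A Product Formula

By (D1), the tower refines to a sequence $\mathsf N=\mathsf N^{(0)},\mathsf N^{(1)},\ldots$ in which each NFG is a double cover of the preceding one. Ruozzi [21] proved that $Z(\tilde{\mathsf N})\le Z(\mathsf N)^M$ for every $M$-cover of an NFG with binary variables and log-supermodular local functions.

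**Corollary 12.** *For every soft NFG, it holds that*

$$\frac{Z(\mathsf N)}{Z^*_{\mathrm B}(\mathsf N)}=\prod_{j\ge0}\left(\frac{Z(\mathsf N^{(j)})^2}{Z(\mathsf N^{(j+1)})}\right)^{1/2^{j+1}}.$$

*If $\mathsf N$ is also binary and log-supermodular, then $Z^*_{\mathrm B}(\mathsf N)=Z_{\mathrm B}(\mathsf N)$.*

*Proof:* The product telescopes, and $Z(\mathsf N^{(j)})^{1/2^j}\to Z^*_{\mathrm B}(\mathsf N)$ by Theorem 1.

For the second claim, let $\mathsf N'$ be any $L$-cover of $\mathsf N$. The fiber product of $\mathsf N'$ and $\mathsf N_k$ covers $\mathsf N_k$ and is an $M_k$-cover of $\mathsf N'$. By Ruozzi's theorem, its partition sum is at most $Z(\mathsf N')^{M_k}$. Theorem 1 now gives $Z^*_{\mathrm B}(\mathsf N)^L\le Z(\mathsf N')$. Averaging over $\mathsf N'$ and using (1) yields $Z^*_{\mathrm B}(\mathsf N)\le Z_{\mathrm B}(\mathsf N)$. The reverse inequality holds by definition. ∎

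For soft binary log-supermodular NFGs, the whole ratio $Z/Z_{\mathrm B}$ is thus a product of powers of the double-cover ratios analyzed in [4].

### B. Repeated Averaging

One could instead repeat the averaging that defines $Z_{\mathrm B,2}$. Let $\bar Z_j$ be the expected partition sum after $j$ successive uniformly random double covers, so that $\bar Z_1=Z_{\mathrm B,2}(\mathsf N)^2$. Let $\beta$ be the cycle rank of $G$.

**Theorem 13.** *For every soft NFG, the limit $\bar Z_\infty\triangleq\lim_j\bar Z_j^{1/2^j}$ exists, and*

$$\bar Z_\infty\ge\max\big\{Z^*_{\mathrm B}(\mathsf N),\ 2^{-\beta/2}Z_{\mathrm B,2}(\mathsf N)\big\}.$$

*Proof:* With probability $2^{-\beta(2^i-1)}$, the first $i$ doublings produce $2^i$ disjoint copies of $\mathsf N$. Subsequent doublings act independently on these copies. Therefore $\bar Z_{i+j}\ge(2^{-\beta}\bar Z_j)^{2^i}$, and

$$\liminf_{n\to\infty}\bar Z_n^{1/2^n}\ge\big(2^{-\beta}\bar Z_j\big)^{1/2^j}\quad\text{for every }j.$$

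Taking the upper limit over $j$ proves convergence. Taking $j=1$ gives the second bound.

For the first bound, take $\varepsilon$ and $k$ as in Theorem 1. The random sequence passes through $\mathsf N_k$ with some probability $p>0$. So $\bar Z_n\ge p\,\big(\exp(-\varepsilon)Z^*_{\mathrm B}(\mathsf N)\big)^{2^n}$ for all large $n$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Example 14.** Let $\mathsf N$ be a cycle with two nodes, carrying the identity matrix and the matrix $\left(\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right)$. This NFG is soft, binary, and log-supermodular. The eigenvalues of the transfer matrix are $6$ and $4$. Hence $Z^*_{\mathrm B}=Z_{\mathrm B}=6$ and $Z_{\mathrm B,2}^2=(100+52)/2=76$ (cf. [5, Proposition 3]). Theorem 13 gives $\bar Z_\infty\ge\sqrt{38}>6$. So repeated averaging need not converge to the Bethe partition sum, even in the class of NFGs studied in [4].

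## VI. Conclusion and Outlook

For soft NFGs, one fixed tower of double covers leads to the largest Bethe partition sum per sheet that finite covers can approach. Three questions remain open.

- The upper bound (13) has an explicit rate, but we have not given one for the lower bound. In view of the size of $G_k$, it would also be of interest to find much smaller covers with the same property.
- Example 3 shows that some hard constraints are incompatible with (2). We do not know which ones are compatible.
- We do not know whether the partition sum per sheet converges almost surely along a sequence of uniformly random double covers.
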